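# On the Shear Incurred by Minimum-Attention Covariance Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We steer an $n\times n$ covariance between positive definite endpoints of equal determinant, using a symmetric traceless gain, and ask how much *shear* is spent by a protocol that minimizes Brockett's *attention*. Over all such endpoints, the worst excess over the least possible shear is $4\log n+O(1)$, and the worst ratio has exact order $\log^2 n$. Comparing the two norms gives only a ratio of $\sqrt n$. The loss sets in abruptly. When the least shear is below $c/\log n$, the minimum-attention protocol is unique and within a constant factor of optimal, yet on certain very ill-conditioned tasks with least shear below $C/\log n$ it spends shear of order $\log n$.

## I. Introduction

In the most familiar matrix geometries, one need not choose a norm in order to find a shortest path. A one-parameter group of rotations, with angles at most $\pi$, is shortest for all unitarily invariant norms at once [2], and so is an affine-invariant geodesic between positive definite matrices [4]. Here we ask how much of this survives when a covariance is steered by a gradient field. Two norms of the feedback gain compete in that setting. The Frobenius norm measures Brockett's *attention* [6], and the spread of the eigenvalues measures *shear*.

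The second cost was proposed by Sabbagh, Eldesoukey, Abdelgalil, and Georgiou [14], who showed that the optimal gain for a smooth surrogate is isospectral. Sabbagh and Georgiou [15] then established isospectrality for minimum attention and studied which covariances a gain of fixed spectrum can reach. The expectation in [14] is that the two costs act in much the same way, because the norms agree within a factor $\sqrt n$. To our knowledge, this factor is the only comparison available, and the shear of the minimum-attention protocol itself has not been examined.

We determine that shear in the worst case over the endpoints. It exceeds the minimum by at most $4\log n+O(1)$, and this is attained up to the bounded term. The worst ratio is of order $\log^2 n$, and the two logarithms have different origins. A shear of order $1/\log n$ suffices to turn a small fraction of the directions of a very elongated ensemble by more than half a turn. Attention prefers to turn those directions the shorter way around. Doing so puts a jump in the generator of the rotation, and the jump costs shear of order $\log n$.

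The analysis draws on several known ideas. Attention defines a metric in the family of Hiai and Petz [8], which we identify as a Cheeger deformation [7] of the affine-invariant metric. Its extremals have the two-exponential form familiar in geometric control [5]. The logarithm comes from triangular truncation [1], [13]. The main work is to control, in operator norm, paths that are optimal only in Frobenius norm. Minimality results for homogeneous spaces of the unitary group, such as [10], do not cover this geometry. We prove two dimension-free facts instead. The stretching part of a minimizer is bounded by the displacement of the ordered log-eigenvalues, up to a constant; here we use the quantitative form [9] of Lin's theorem [12] on almost commuting matrices. Also, an extremal whose gain and rotation rate are small in operator norm is the unique global minimizer.

## II. Problem formulation

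Let $n\ge2$. Write $\mathbb S_+(n)$ for the real positive definite matrices and $\mathbb S_0(n)$ for the real symmetric traceless ones. Given $\Sigma_0,\Sigma_1\in\mathbb S_+(n)$ with equal determinants, a control $A_\cdot\in L^2([0,1];\mathbb S_0(n))$ is *admissible* if
$$\dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t \tag{1}$$
carries $\Sigma_0$ to $\Sigma_1$ at $t=1$. With $s(A):=\lambda_{\max}(A)-\lambda_{\min}(A)$, its attention and shear are
$$J^{\rm att}(A_\cdot):=\int_0^1\operatorname{tr}(A_t^2)\,dt,\qquad J^{\rm sh}(A_\cdot):=\int_0^1s(A_t)\,dt. \tag{2}$$
The *least shear* $d=d(\Sigma_0,\Sigma_1)$ is the infimum of $J^{\rm sh}$ over admissible controls.

Throughout, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. On $\mathbb S_0(n)$ we have $\|A\|\le s(A)\le2\|A\|$, so $d>0$ unless $\Sigma_0=\Sigma_1$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $O(1)$ denotes a term bounded by such a constant.

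**Problem 1.** Determine the growth in $n$ of
$$\mathrm{Gap}(n):=\sup\big(J^{\rm sh}(A_\cdot)-d\big),\qquad \mathrm{Ratio}(n):=\sup\frac{J^{\rm sh}(A_\cdot)}{d},$$
where the suprema run over all $\Sigma_0\neq\Sigma_1$ of equal determinant and all admissible minimizers $A_\cdot$ of $J^{\rm att}$.

**Remark 1.** Problem 1 compares the two ends of the family of costs $\int_0^1g_\theta(A_t)^2dt$ in [14], where $g_\theta(A)=\theta^{-1}\log\big(\operatorname{tr}e^{\theta A}\operatorname{tr}e^{-\theta A}\big)$. Indeed, $g_\theta\to s$ as $\theta\to\infty$, while $g_\theta(A)^2-(2\theta^{-1}\log n)^2\to\frac{4\log n}{n}\operatorname{tr}(A^2)$ as $\theta\to0$.

## III. Analysis

We start with the linear maps that relate a gain to the motion it produces. For a symmetric $X$ with eigenvalues $x_j$, let $\mathrm{ad}_X=[X,\cdot\,]$. In an eigenbasis of $X$, the map $f(\mathrm{ad}_X)$ multiplies the $(j,k)$ entry by $f(x_j-x_k)$. If $f(x)=\int e^{i\xi x}\phi(\xi)\,d\xi$, then
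$$f(\mathrm{ad}_X)B=\int e^{i\xi X}Be^{-i\xi X}\phi(\xi)\,d\xi. \tag{3}$$
Thus each Schwartz function $f$ gives a map that is bounded in operator norm, uniformly in $X$ and $n$. For $\Sigma=e^{2X}$, set
$$\mathcal S_\Sigma:=\operatorname{sech}(\mathrm{ad}_X),\qquad\mathcal T_\Sigma:=\tanh(\mathrm{ad}_X).$$
For $f=\operatorname{sech}$, the weight $\phi$ is a probability density. Hence, for symmetric $B$,
$$s(\mathcal S_\Sigma B)\le s(B),\qquad\|\mathcal S_\Sigma B\|\le\|B\|. \tag{4}$$
The map $\mathcal T_\Sigma$ interchanges symmetric and skew matrices, and for every $B$,
$$\|\mathcal T_\Sigma B\|\le\gamma\|B\|,\qquad\gamma:=\frac4\pi\sum_{j=1}^n\frac1{2j-1}=\frac2\pi\log n+O(1). \tag{5}$$

Bounds of this kind are classical [13]. Since the constant matters, we recall the Fourier argument, in the manner of [3]. We have $\tanh x=\frac12\int\operatorname{sgn}(x-\xi)\operatorname{sech}^2\xi\,d\xi$. For almost every $\xi$, ranking the $2n$ numbers $x_j$ and $x_k+\xi$ gives $\operatorname{sgn}(x_j-x_k-\xi)=\operatorname{sgn}(p_j-q_k)$ with $p_j,q_k\in\{1,\dots,2n\}$. For integers $|m|<2n$,
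$$\operatorname{sgn}m=\frac1{2\pi i}\int_{-\pi}^{\pi}e^{im\varphi}\cot(\varphi/2)(1-\cos2n\varphi)\,d\varphi .$$
The normalized kernel has $L^1$ norm $\gamma$, and multiplying entries by $e^{i(p_j-q_k)\varphi}$ preserves the operator norm. This proves (5).

Next, we separate rotation from stretching. Equip $SO(n)\times\mathbb S_+(n)$ with the product metric
$$\|\dot R\|_F^2+\tfrac14\|P^{-1/2}\dot PP^{-1/2}\|_F^2 .$$
In the first factor, the squared distance from $I$ to $R$ is $\rho(R)^2=\sum_j\theta_j^2$, where $e^{i\theta_j}$ are the eigenvalues of $R$ and $|\theta_j|\le\pi$. In the second, the distance is $\delta(P,P')=\frac12\|\log(P^{-1/2}P'P^{-1/2})\|_F$, which is invariant under congruence.

A path $(R_t,P_t)$ projects to $\Sigma_t=R_tP_tR_t^\top$. The projection has velocity $[W,\Sigma_t]+2\Sigma_t^{1/2}Z\Sigma_t^{1/2}$, where $W=\dot R_tR_t^\top$ is skew, $Z$ is symmetric, and $\|W\|_F^2+\|Z\|_F^2$ is the squared speed in the product. Solving (1) entrywise, the symmetric gain that produces this velocity is
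$$A_t=\mathcal S_{\Sigma_t}Z-\mathcal T_{\Sigma_t}W. \tag{6}$$
Since $\operatorname{sech}^2+\tanh^2=1$, the Cauchy–Schwarz inequality gives $\|A_t\|_F^2\le\|W\|_F^2+\|Z\|_F^2$. Equality holds exactly when $W=-\mathcal T_{\Sigma_t}A_t$ and $Z=\mathcal S_{\Sigma_t}A_t$.

Every admissible path has a lift with equality: solve $\dot R_t=-(\mathcal T_{\Sigma_t}A_t)R_t$ with $R_0=I$, and put $P_t=R_t^\top\Sigma_tR_t$. Conversely, a geodesic from $(I,\Sigma_0)$ to $(R,R^\top\Sigma_1R)$ keeps $\det P_t$ constant, so it projects to an admissible path. Therefore
$$\min J^{\rm att}=\min_{R\in SO(n)}F(R),\qquad F(R):=\rho(R)^2+\delta(\Sigma_0,R^\top\Sigma_1R)^2. \tag{7}$$
Moreover, every minimizer lifts to a shortest geodesic $(e^{t\Omega},\Sigma_0^{1/2}e^{2tY}\Sigma_0^{1/2})$, where $e^\Omega$ minimizes $F$ and $\|\Omega\|\le\pi$. In particular, the minimizer is smooth after modification on a null set.

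With $A:=A_0$, the equality conditions at $t=0$ read
$$\Omega=-\mathcal T_{\Sigma_0}A,\qquad Y=\mathcal S_{\Sigma_0}A,\qquad A=\mathcal S_{\Sigma_0}Y-\mathcal T_{\Sigma_0}\Omega. \tag{8a}$$
Put $K_t:=\Sigma_0^{1/2}e^{tY}$, so that $P_t=K_tK_t^\top$. From $1+\tanh x=e^x\operatorname{sech}x$ we get
$$L:=A-\Omega=K_tYK_t^{-1}\quad\text{for all }t. \tag{8b}$$
Differentiating $e^{t\Omega}e^{tL}$ now identifies the gain, the transition matrix, and the state:
$$A_t=e^{t\Omega}Ae^{-t\Omega},\qquad\Phi_t=e^{t\Omega}e^{tL},\qquad\Sigma_t=e^{t\Omega}P_te^{-t\Omega}. \tag{8c}$$
For any $A\in\mathbb S_0(n)$, the formulas (8) define a solution of (1) starting at $\Sigma_0$. We call it the *extremal* generated by $A$. Its attention is $\|\Omega\|_F^2+\|Y\|_F^2$ and its shear is $s(A)$.

**Remark 2.** The first formula in (8c) is the isospectral evolution found in [15]. For a minimizer, (4), (5), and (8a) give
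$$J^{\rm sh}(A_\cdot)=s(A)\le s(Y)+2\pi\gamma\le s(Y)+4\log n+C. \tag{9}$$

**Remark 3.** Order the eigenvalues of both endpoints increasingly. Let $\Delta_+$ and $\Delta_-$ be the largest and smallest of the numbers $\frac12\log\big(\lambda_j(\Sigma_1)/\lambda_j(\Sigma_0)\big)$. For any admissible control, the singular values of the transition matrix lie between $\exp\int_0^1\lambda_{\min}(A_t)dt$ and $\exp\int_0^1\lambda_{\max}(A_t)dt$. The min–max principle and the equality of the determinants yield
$$\Delta_-\le0\le\Delta_+,\qquad\Delta_+-\Delta_-\le d. \tag{10}$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge2$, with endpoints in $\mathbb S_+(n)$ of equal determinant.*

*(i) Every minimum-attention control satisfies $J^{\rm sh}(A_\cdot)\le d+4\log n+C$.*

*(ii) If $d\le c/\log n$, the minimum-attention control is unique and satisfies $J^{\rm sh}(A_\cdot)\le(1+Cd\log n)\,d$.*

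*(iii) For every $\varepsilon\in(0,1]$ there are endpoints with the same spectrum and with $d\le\varepsilon$, for which every minimum-attention control satisfies $J^{\rm sh}(A_\cdot)\ge4\log n-C/\varepsilon$.*

*Consequently,*
$$\mathrm{Gap}(n)=4\log n+O(1),\qquad\mathrm{Ratio}(n)=\Theta(\log^2n).$$

In view of Remarks 2 and 3, part (i) amounts to confining the spectrum of $Y$ to $[\Delta_--C,\Delta_++C]$. If $Y$ commuted with $\Sigma_0$, the log-eigenvalues would move along straight lines. Two lines that cross by a wide margin could then be uncrossed at the price of one planar rotation, as in monotone transport on the line. We will see that a minimizer is always within a bounded error of this picture. For (ii), we construct a short extremal and show that no other path competes with it. Part (iii) is the subject of Section IV.

*Proof of Theorem 1:*

**Step 1: a second-order condition.** Fix a minimizer, and write the polar decomposition $K_t=O_te^{X_t}$, so that $e^{2X_t}=e^{tY}\Sigma_0e^{tY}$. Fix $t_*\in(0,1)$ and set
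$$\tau:=\min(t_*,1-t_*),\qquad z:=\tau\,\mathrm{ad}_Y,\qquad T:=\tanh(\mathrm{ad}_{X_{t_*}}).$$
The maps $z$ and $T$ are self-adjoint for the Frobenius inner product. We claim that every complex matrix $N=-N^\top$ satisfies
$$\langle N,|z|N\rangle\le2\|N\|_F^2+\langle TN,|z|TN\rangle. \tag{11}$$

Let $P_\pm=P_{t_*\pm\tau}$. The restriction of the minimizer to $[t_*-\tau,t_*+\tau]$ is again a minimizer. After a rotation and a rescaling of time, it steers $P_-$ to $e^{2\tau\Omega}P_+e^{-2\tau\Omega}$ with attention $\|2\tau\Omega\|_F^2+\delta(P_-,P_+)^2$.

Test (7) for these endpoints with $R=e^{2\tau\Omega}e^{-2\epsilon W}$, where $W$ is real and skew. For skew $B_1,B_2$, the path $e^{tB_1}e^{tB_2}$ has speed $\|B_1+B_2\|_F$, so $\rho(R)\le\|2\tau\Omega-2\epsilon W\|_F$. It follows that
$$\|2\tau\Omega-2\epsilon W\|_F^2+\delta\big(e^{-\epsilon W}P_-e^{\epsilon W},\,e^{\epsilon W}P_+e^{-\epsilon W}\big)^2 \tag{12}$$
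is smallest at $\epsilon=0$.

To expand (12), put $t=t_*+\tau r$ with $r\in[-1,1]$, and represent a tangent vector $2K_tZK_t^\top$ at $P_t$ by the symmetric matrix $Z$. This frame is isometric and parallel, and the Jacobi equation in it is $Z''=z^2Z$. Split $K_{t_*}^{-1}WK_{t_*}=M+N$ into symmetric and skew parts. Since
$$M+N=\exp(-\mathrm{ad}_{X_{t_*}})(O_{t_*}^\top WO_{t_*}),$$
we have $M=-TN$ and $\|W\|_F^2=\|N\|_F^2-\|M\|_F^2$. As $W$ varies, $N$ ranges over all real skew matrices.

The Killing field $[W,P_t]$ is represented by
$$Z_1(r)=\cosh(rz)M-\sinh(rz)N.$$
The Jacobi field of the variation (12) has boundary values $\pm Z_1(\pm1)$, and is therefore
$$Z_2(r)=\sinh(rz)\coth(z)M-\cosh(rz)\tanh(z)N,$$
with removable singularities filled in.

By the second variation formula, the coefficient of $\epsilon^2$ in the $\delta^2$ term is $2\langle Z_2,Z_2'\rangle|_{-1}^1$, plus terms involving the covariant accelerations of the endpoints. Those accelerations do not change if the sign of $W$ is reversed at one end. Rotating both ends the same way leaves $\delta$ constant, so the acceleration terms equal $-2\langle Z_1,Z_1'\rangle|_{-1}^1$. The coefficient of $\epsilon^2$ in (12) is thus
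$$4\big(\|W\|_F^2+\langle M,z\coth(z)M\rangle-\langle N,z\tanh(z)N\rangle\big),$$
and it is nonnegative. The inequalities $x\coth x\le1+|x|$ and $x\tanh x\ge|x|-1$ give (11) for real $N$. The complex case follows by adding the inequalities for the real and imaginary parts.

**Step 2: no wide crossings.** By (8b), $L=O_te^{X_t}Ye^{-X_t}O_t^\top$. Taking skew parts,
$$\|\sinh(\mathrm{ad}_{X_t})Y\|=\|\Omega\|\le\pi .$$
Differentiating $e^{2X_t}=e^{tY}\Sigma_0e^{tY}$ gives $\dot X_t=f(\mathrm{ad}_{X_t})Y$ with $f(x)=x\coth x$. Both $x/\sinh x$ and $(x\coth x-1)/\sinh x$ are Schwartz functions. Hence, by (3),
$$\|[X_t,Y]\|\le C,\qquad\|\dot X_t-Y\|\le C. \tag{13}$$

We now use the theorem of Kachkovskiy and Safarov [9, Theorem 1.1 and (1.3)]: *for any Hermitian matrices $X,Y$ there are commuting Hermitian matrices $X',Y'$ with $\|X-X'\|+\|Y-Y'\|\le C\|[X,Y]\|^{1/2}$, where $C$ depends neither on the matrices nor on their size.*

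Apply it to $X_0$ and $Y$. By (13),
$$\|Y-Y'\|\le C,\qquad\|X_t-X'-tY'\|\le C\quad(0\le t\le1). \tag{14}$$
Let $u_j\in\mathbb C^n$ be a common orthonormal eigenbasis, with $Y'u_j=\eta_ju_j$ and $(X'+tY')u_j=\ell_j(t)u_j$. Each $\ell_j$ is a line of slope $\eta_j$.

Suppose that $\ell_j(t_*)=\ell_k(t_*)$ for some $j\ne k$ and $t_*\in(0,1)$. The margin of this crossing is
$$\mu:=\min_{t\in\{0,1\}}|\ell_j(t)-\ell_k(t)|=\tau|\eta_j-\eta_k|.$$
Take $N=(u_ju_k^\top-u_ku_j^\top)/\sqrt2$, which has $\|N\|_F=1$. Since $Y$ is real symmetric, (14) gives $\|(z-\tau(\eta_j-\eta_k))u_ju_k^\top\|_F\le C$, and likewise with $j,k$ exchanged. By the spectral theorem, and by the same reasoning applied to $X_{t_*}$,
$$\big\||z|N-\mu N\big\|_F\le C,\qquad\|\mathrm{ad}_{X_{t_*}}N\|_F\le C.$$
The second bound places at least $3/4$ of the spectral mass of $N$, relative to $\mathrm{ad}_{X_{t_*}}$, in $[-2C,2C]$. Hence $\|TN\|_F\le\chi$ for an absolute constant $\chi<1$.

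We also need to commute $z$ past $T$. The formula $\tanh x=\int_0^\infty\sin(\xi x)/\sinh(\pi\xi/2)\,d\xi$ and the bound $\|[z,e^{i\xi B}]\|\le|\xi|\,\|[z,B]\|$ for self-adjoint $B$ give
$$\|[z,T]\|\le\|[z,\mathrm{ad}_{X_{t_*}}]\|\le2\|[Y,X_{t_*}]\|\le C.$$
Here the first two norms are those of operators on the Frobenius space. Thus $\|zTN\|_F\le\mu+C$, and (11) yields
$$\mu-C\le2+\chi(\mu+C).$$
Consequently, every crossing has margin at most an absolute constant $C_1$.

The matrices $X_0$ and $X_1$ have the spectra of $\frac12\log\Sigma_0$ and $\frac12\log\Sigma_1$. By (14) and Weyl's inequality, there is $\Delta=\Delta_++C$ such that, for all real $x$,
$$\#\{k:\ell_k(0)\le x\}\le\#\{k:\ell_k(1)\le x+\Delta\}.$$
Suppose that $\eta_j>\Delta+2C_1$, and take $x=\ell_j(0)+C_1$. Then $j$ lies in the first set and not in the second, so some $k$ lies in the second and not in the first. This gives $\ell_k(0)-\ell_j(0)>C_1$ and $\ell_j(1)-\ell_k(1)>C_1$, a crossing with margin greater than $C_1$. Hence all $\eta_j\le\Delta+2C_1$.

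The same count for the lines $-\ell_j$ gives a lower bound, and (14) yields
$$(\Delta_--C)I\preceq Y\preceq(\Delta_++C)I. \tag{15}$$
Together with (9) and (10), this proves (i).

**Step 3: short extremals are global minimizers.** We show that there is an absolute $c_0\in(0,\frac12]$ such that an extremal with $\|A\|+\|\Omega\|\le c_0$ is the unique minimizer between its endpoints.

Let $(\tilde\Omega,\tilde Y)$ belong to any minimizer with those endpoints. Put $\tilde R=e^{\tilde\Omega}$ and $V=\tilde R^\top e^{\Omega}$, and define a symmetric $Z$ by
$$\tilde R^\top\Sigma_1\tilde R=VP_1V^\top=K_1e^{2Z}K_1^\top .$$
Then $e^{2Z}=e^{-Y}e^{2\tilde Y}e^{-Y}$. We have $\|Y\|\le c_0$ by (4). Since $d\le s(A)\le1$, (10) and (15) give $\|\tilde Y\|\le C$. Therefore $\|Z\|\le C$, with a constant independent of $c_0$.

We bound the two terms of $F(\tilde R)$ from below. The exponential map does not decrease affine-invariant distances [4, Theorem 6.1.4], so
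$$\delta(\Sigma_0,\tilde R^\top\Sigma_1\tilde R)=\delta(e^{-2Y},e^{2Z})\ge\|Y+Z\|_F .$$
For $|\omega|\le\frac12$ and real $\theta$, the bound $|u-\sin u|\le u^2/2$ gives
$$\theta^2\ge\omega^2+2\omega\sin(\theta-\omega)+\tfrac12|e^{i\theta}-e^{i\omega}|^2 .$$
Apply this to each pair of eigenvalues $e^{i\theta_j}$ of $\tilde R$ and $i\omega_k$ of $\Omega$. As in the proof of Klein's inequality, sum with weights equal to the squared moduli of the inner products of the corresponding orthonormal eigenvectors. The result is
$$\rho(\tilde R)^2\ge\|\Omega\|_F^2+2\operatorname{tr}(\Omega V)+\tfrac12\|V-I\|_F^2 .$$
Since $F(\tilde R)\le\|\Omega\|_F^2+\|Y\|_F^2$, we conclude that
$$\|Z\|_F^2+\tfrac12\|V-I\|_F^2\le-2\operatorname{tr}(\Omega V)-2\operatorname{tr}(YZ). \tag{16}$$

The right side is in fact of second order. The matrix $G:=K_1^{-1}VK_1$ satisfies $GG^\top=e^{2Z}$. Hence $G=e^ZO$ and $G^{-\top}=e^{-Z}O$ for an orthogonal $O$. By (8b),
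$$-2\operatorname{tr}(\Omega V)=\operatorname{tr}\big(L(V-V^\top)\big)=\operatorname{tr}\big(Y(G-G^{-\top})\big)=2\operatorname{tr}\big(Y\sinh(Z)\,O\big).$$
As $\|Z\|\le C$, the right side of (16) is at most
$$Cc_0\big(\|Z\|_F^2+\|Z\|_F\|O-I\|_F\big).$$

It remains to estimate $O-I$, which is a relative perturbation bound for a polar factor (compare [11]). Take a singular value decomposition $K_1=U_1\operatorname{diag}(\sigma_j)U_2^\top$. The $(j,k)$ entries of $U_2^\top(G-I)U_2$ and $U_2^\top(G^{-\top}-I)U_2$ equal that of $U_1^\top(V-I)U_1$, multiplied by $\sigma_k/\sigma_j$ and $\sigma_j/\sigma_k$ respectively. One of these factors is at most $1$. Choosing the better one for each entry gives
$$\|O-I\|_F\le\|V-I\|_F+\|G-O\|_F+\|G^{-\top}-O\|_F\le\|V-I\|_F+C\|Z\|_F .$$
For small $c_0$, (16) now forces $Z=0$ and $V=I$. Thus $\tilde Y=Y$ and $e^{\tilde\Omega}=e^\Omega$. Since $\|\tilde\Omega\|\le\pi$ and $\|\Omega\|<\pi$, also $\tilde\Omega=\Omega$.

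**Step 4: a short extremal exists.** Keep $\Sigma_0$ fixed, and let $\mathcal E(A)$ be the terminal state of the extremal generated by $A$. This map is smooth and $\det\mathcal E(A)$ is constant. We may therefore define a linear map $\Gamma_A$ on $\mathbb S_0(n)$, smooth in $A$, by
$$D\mathcal E(A)H=(\Gamma_AH)\,\mathcal E(A)+\mathcal E(A)\,(\Gamma_AH).$$
We claim that there is an absolute $C_2\ge1$ such that, whenever $\gamma s(A)\le1$,
$$s(\Gamma_AH-H)\le C_2\,\gamma\,s(A)\,s(H). \tag{17}$$

Let primes denote derivatives in the direction $H$. By (5), $\|\Omega\|\le\gamma\|A\|$ and $\|(e^{t\Omega})'\|\le\|\Omega'\|\le\gamma\|H\|$. So (8c) gives $\|A_t'-H\|\le4\gamma\|A\|\|H\|$, and in particular $\|A_t'\|\le5\|H\|$. The matrices $\Psi_t=\Phi_1\Phi_t^{-1}$ satisfy $\|\Psi_t^{\pm1}-I\|\le e^{\|A\|}-1$. Hence
$$\Phi_1'\Phi_1^{-1}=\int_0^1\Psi_tA_t'\Psi_t^{-1}dt=\int_0^1A_t'\,dt+E,\qquad\|E\|\le C\|A\|\|H\|.$$
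The last integral is symmetric, so by (6),
$$\Gamma_AH=\int_0^1A_t'\,dt+\tfrac12(E+E^\top)-\tfrac12\mathcal T_{\mathcal E(A)}(E-E^\top).$$
One more use of (5) proves (17).

Now let $0<d\le c/\log n$; the case $d=0$ is trivial. Choose an admissible $B_\cdot$ with $b:=J^{\rm sh}(B_\cdot)\le2d$. For small $c$, we have $4C_2\gamma b<1$ and $4\gamma b\le c_0$. Solve
$$\frac{d}{dr}A^{(r)}=\Gamma_{A^{(r)}}^{-1}B_r,\qquad A^{(0)}=0 .$$
As long as $s(A^{(r)})\le2b$, (17) shows that the inverse exists and that
$$s(A^{(r)})\le\frac b{1-2C_2\gamma b}<2b .$$
The solution therefore extends to $r=1$. By construction, $r\mapsto\mathcal E(A^{(r)})$ solves (1) with gain $B_r$, so $\mathcal E(A^{(1)})=\Sigma_1$.

The extremal generated by $A^{(1)}$ has $\|A^{(1)}\|+\|\Omega\|\le4\gamma b\le c_0$. By Step 3 it is the unique minimizer, and so it does not depend on $B_\cdot$. Letting $b$ tend to $d$ bounds its shear by $d/(1-2C_2\gamma d)$. This proves (ii).

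**Step 5: the consequences.** Parts (i) and (iii), with $\varepsilon=1$, give $\mathrm{Gap}(n)=4\log n+O(1)$. If $d\le c/\log n$, the ratio is at most $C$ by (ii). Otherwise it is at most $1+(4\log n+C)(\log n)/c$ by (i). For large $n$, part (iii) with $\varepsilon=C/(2\log n)$ gives a ratio of at least $4(\log n)^2/C$. For the remaining $n$, the ratio is at least $1$. Only (iii) is left, and it is proved below. $\Box$

**Remark 4.** A large gap requires very ill-conditioned data. If $\Sigma_0$ has condition number $\kappa$, then (i) also holds with $4\log(2+\log\kappa)$ in place of $4\log n$.

To see this, fix a smooth nondecreasing $g$ equal to $\operatorname{sgn}$ outside $[-1,1]$, so that $\tanh-g$ is a Schwartz function. Let $b=1+\frac12\log\kappa$. At all differences of eigenvalues of $\frac12\log\Sigma_0$, the function $g$ agrees with $g(x)-\frac12g(x-b)-\frac12g(x+b)$. The weight in (3) of this last function has modulus $|\widehat{g'}(\xi)|(1-\cos b\xi)/(2\pi|\xi|)$. Since $\widehat{g'}$ is a Schwartz function bounded by $2$, the weight has $L^1$ norm at most $\frac2\pi\log b+C$. This replaces $\gamma$ in (9).

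## IV. Example

We construct the endpoints in Theorem 1(iii). They have the form
$$\Sigma_0=\operatorname{diag}(e^{2\beta},e^{4\beta},\dots,e^{2n\beta}),\qquad\Sigma_1=Q\Sigma_0Q^\top,\qquad Q=e^W,$$
where $W$ is a real skew circulant matrix and $\beta$ is large. As $\beta\to\infty$, the map $\mathcal T_{\Sigma_0}$ tends to the map $\mathcal H$ that multiplies the $(p,q)$ entry by $\operatorname{sgn}(p-q)$.

*The rotation.* Let $U$ be the cyclic shift, $(Ux)_p=x_{p+1}$. Its eigenvectors are $v_j=n^{-1/2}(e^{ip\varphi_j})_p$, with $\varphi_j=2\pi j/n$. Let $10/n\le h\le h_0$, where $h_0$ is a small absolute constant. For an amplitude $a>0$, set
$$W:=a\sum_{k\neq0}\frac{\sin(\pi k/2)}{|k|}e^{-h|k|}U^k .$$
Summing the series gives $Wv_j=i\,w(\varphi_j)v_j$, where
$$w(\varphi)=\frac a2\log\frac{\cosh h+\sin\varphi}{\cosh h-\sin\varphi}.$$
The function $w$ is odd. For $|\psi|\le\pi/2$, the value $w(\pi/2+\psi)$ is nonnegative, strictly decreasing in $|\psi|$, and equal to $a\big(\log\frac1{h+|\psi|}+O(1)\big)$.

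Choose $h'\in[h,2h]$ so that no $\varphi_j$ equals $\pi/2\pm h'$, and fix $a$ by $w(\pi/2\pm h')=\pi$. For small $h_0$, the following hold:

- $a\le2\pi/\log(1/h)$ and $\max|w|<3\pi$.
- $Q$ does not have the eigenvalue $-1$.
- $|w|>\pi/3$ only within $Ch^{1/3}$ of $\pm\pi/2$. Hence the fraction $\nu$ of eigenvalues of $Q$ with real part below $\frac12$ is at most $Ch^{1/3}$.

The set $\mathcal I=\{j:|\varphi_j-\pi/2|<h'\}$ consists of $m$ consecutive indices, with $nh/5\le m\le n/2$. These modes and their conjugates are the ones turned by more than $\pi$. The principal logarithm of $Q$ is therefore
$$\operatorname{Log}Q=W-2\pi\Pi,\qquad\Pi:=i\sum_{j\in\mathcal I}(v_jv_j^*-v_{-j}v_{-j}^*). \tag{18}$$

*The long way around needs little shear.* The entry $W_{pq}$ collects the terms with $k\equiv q-p \pmod n$. The terms $k=q-p$ contribute to $\mathcal HW$ a Toeplitz matrix whose symbol is a Poisson average of $-\frac{\pi a}2\operatorname{sgn}\cos\varphi$. Its norm is at most $\pi a/2$.

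For $p\ne q$, the remaining terms have total modulus at most
$$\frac a{n-|p-q|}+\frac{2a}n\sum_{j\ge1}e^{-hnj}\le\frac{2a}{n-|p-q|}.$$
Hilbert's inequality, applied to each of the two triangles, bounds their contribution to the norm by $4\pi a$. Thus $\|\mathcal HW\|<5\pi a$.

By (6), the path $e^{tW}\Sigma_0e^{-tW}$ is produced by the gain $-e^{tW}(\mathcal T_{\Sigma_0}W)e^{-tW}$. So, for large $\beta$,
$$d\le10\pi a\le\frac{20\pi^2}{\log(1/h)}. \tag{19}$$

*The short way around needs much more.* For $j\not\equiv l \pmod n$,
$$v_l^*\,\mathcal H(v_jv_j^*)\,v_l=\frac{2i}{n^2}\sum_{k=1}^{n-1}(n-k)\sin k(\varphi_j-\varphi_l)=\frac in\cot\frac{\pi(j-l)}n,$$
and the left side vanishes for $j=l$. For $l\in\mathcal I$, the terms $v_{-j}v_{-j}^*$ contribute $O(1)$ to $v_l^*(\mathcal H\Pi)v_l$, because $\pi(j+l)/n$ is within $2h$ of $\pi/2$. Taking $l$ to be the first and the last element of $\mathcal I$ gives
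$$v_l^*(\mathcal H\Pi)v_l=\mp\frac1n\sum_{k=1}^{m-1}\cot\frac{\pi k}n+O(1)=\mp\frac1\pi\log m+O(1).$$
With (18) and the bound on $\mathcal HW$, we obtain
$$s(\mathcal H\operatorname{Log}Q)\ge4\log(nh)-C. \tag{20}$$

*Attention takes the short way.* The same $\Sigma_1$ is reached by $QD$ for any diagonal sign matrix $D$. We first show that
$$\rho(QD)>\rho(Q)\qquad\text{for every diagonal }D\in SO(n),\ D\ne I. \tag{21}$$
The Fourier series of $\theta^2$ gives, for $R\in SO(n)$,
$$\rho(R)^2=4\int_0^1\log\frac{(1+r)^n}{|\det(I+rR)|}\,\frac{dr}r .$$
Suppose that $D$ has $k$ entries equal to $-1$. The ratio $\det(I+rQD)/\det(I+rQ)$ is the principal minor, on those $k$ indices, of $(I+rQ)^{-1}(I-rQ)$. This matrix is circulant, so each of its columns has squared length
$$\frac1n\sum_j\left|\frac{1-re^{iw(\varphi_j)}}{1+re^{iw(\varphi_j)}}\right|^2\le1-\frac{(1-\nu)r}2+\frac{4\nu r}{(1-r)^2}=:\zeta_\nu(r).$$
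By Hadamard's inequality,
$$\rho(QD)^2-\rho(Q)^2\ge-2k\int_0^1\log\zeta_\nu(r)\,\frac{dr}r .$$
The integral is finite, and as $\nu\downarrow0$ it decreases to $\int_0^1\log(1-r/2)\,dr/r<0$. Since $\nu\le Ch_0^{1/3}$, (21) holds once $h_0$ is small.

Now keep $n$ and $Q$ fixed. Take any sequence $\beta\to\infty$ and any corresponding minimizers, with data $(A_\beta,\Omega_\beta,Y_\beta)$ as in (8). By (7),
$$\|\Omega_\beta\|_F^2+\|Y_\beta\|_F^2\le F(Q)=\rho(Q)^2 .$$
The rotation $D_\beta=e^{-\Omega_\beta}Q$ satisfies $D_\beta\Sigma_0D_\beta^\top=\Sigma_0^{1/2}e^{2Y_\beta}\Sigma_0^{1/2}$. Hence $\Sigma_0^{-1/2}D_\beta\Sigma_0^{1/2}$ stays bounded. Its entries are $e^{\beta(q-p)}(D_\beta)_{pq}$, so the entries of $D_\beta$ above the diagonal tend to zero.

In any subsequential limit $(\Omega,Y,D)$, the matrix $D$ is orthogonal and triangular, hence diagonal. Moreover, $e^\Omega=QD$ and $\rho(QD)^2+\|Y\|_F^2\le\rho(Q)^2$. By (21), $D=I$ and $Y=0$. Since $\|\Omega\|\le\pi$ and $-1$ is not an eigenvalue of $Q$, we get $\Omega=\operatorname{Log}Q$. By (8a),
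$$A_\beta\longrightarrow-\mathcal H\operatorname{Log}Q .$$
The minimizers were chosen arbitrarily. So, by (20), for all large $\beta$ every minimum-attention control has shear at least $4\log(nh)-C$.

Finally, given $\varepsilon\in(0,1]$, take $h=\min\{h_0,e^{-20\pi^2/\varepsilon}\}$, so that $\log(1/h)\le C/\varepsilon$. If $h\ge10/n$, then (19) gives $d\le\varepsilon$, while every minimum-attention control has shear at least $4\log n-C/\varepsilon$. If $h<10/n$, then $4\log n\le C/\varepsilon$, and the choice $\Sigma_1=\Sigma_0$ suffices. This proves (iii) and completes the proof of Theorem 1. $\Box$

**Remark 5.** The worst ratio is reached, up to a constant factor, at $h=n^{-1/2}$. There, only about $\sqrt n$ modes are turned by more than $\pi$. We have not determined whether $\mathrm{Ratio}(n)/\log^2n$ converges.
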